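\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\HH}{\mathcal{H}_0}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\sign}{\operatorname{sign}}

\title{Insured Alpha Investing: mFDR Control under Unknown Dependence,
Optimality Results, and Limits on Data Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests performed on a shared database are dependent, usually in a pattern that
nobody knows. Aharoni and Rosset (2014) proved that Generalized Alpha Investing
controls mFDR over a stream of tests, provided that each test stays valid given
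the earlier decisions. We extend their procedure to Insured Alpha Investing,
which controls mFDR in finite samples with no conditional validity assumption.
One such procedure is valid when the null $p$-values are only four-wise
independent. It is also valid when each record, in an unknown pattern, enters
$o(n/\log n)$ of the first $n$ tests. Its long-run discovery rate is nevertheless
the best that any procedure can reach under full independence.

We then show that both conditions are sharp. Every online procedure that is valid
under three-wise independence has discovery rate zero. When a record may enter
$\kappa n/\log n$ tests, we determine the best discovery rate exactly, except at
one critical value $\kappa^*$. Below $\kappa^*$ it is positive but smaller than
under independence, and above $\kappa^*$ it is zero.
\end{abstract}

\section{Introduction}

A public database is useful because many groups can test hypotheses on it, and
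for the same reason its tests are dependent. Two studies may share their controls,
or examine correlated genetic markers, without either group being aware of it. The
manager of the database must still decide on each hypothesis when it arrives, and
must limit false discoveries over the whole stream. Write $R(n)$ for the number of
rejections in the first $n$ tests and $V(n)$ for the number of false ones. Foster
and Stine~\cite{FS} proposed to control
\[
mFDR_\eta(n)=\frac{E\,V(n)}{E\,R(n)+\eta},\qquad \eta>0.
\]
Their Alpha Investing procedure pays for each test from a pool of wealth, which
discoveries replenish.

Aharoni and Rosset~\cite{AR} let the level, the price and the reward of a test be
chosen separately. Their main theorem states that the resulting Generalized Alpha
Investing (GAI) procedures control $mFDR_\eta$, if the level and the power bound of
each test hold conditionally on past decisions. They also found the choice that
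maximizes the expected reward of a single test. In their conclusions they name the
conditional assumption as the chief drawback of the method.

Later work improved the rewards, added FDR control under independence, and adapted
to the proportion of true nulls~\cite{JM,GAIpp,SAFFRON,ADDIS}. The mFDR guarantees
in this line still require conditional validity. The closest relaxation that we
know is due to Zrnic, Ramdas and Jordan~\cite{ZRJ}. They allow each test a
\emph{known} set of conflicting tests, and require validity given the earlier tests
outside that set. Online methods for arbitrary dependence~\cite{JM,XR,XFR} control
FDR, which does not imply control of mFDR. In the offline setting, Nguyen and
Fithian~\cite{NF} control FDR given a known dependency graph. Storey, Taylor and
Siegmund~\cite{STS} allow unknown weak dependence, with an asymptotic guarantee.

In this paper we remove conditional validity and keep the finite-sample guarantee.
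We assume only a bound on how far the counts of small $p$-values exceed their
nominal values in a block of tests. The procedure covers moderate excesses with a
deductible, paid from its current wealth. It covers large excesses with a premium,
paid once at the start. It may also take a fractional stake in a test, which lets
it recover from any positive wealth. We call this Insured Alpha Investing. GAI is
the case with no premium, no deductible and whole stakes.

We then replace optimality for one test by optimality over the stream. We construct
a procedure that does not know the distribution of the $p$-values, and whose
discovery rate is the largest possible among all procedures valid under
independence. It remains valid under four-wise independence. It also remains valid
under unknown record sharing, an unknown dependency graph, or unknown Gaussian
correlation, provided that the degree of dependence among $n$ tests has a known
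bound $D_n=o(n/\log n)$.

Finally, we prove converses that apply to every online procedure. Three-wise
independence is not enough, and at $D_n\sim\kappa n/\log n$ the best discovery rate
is given by an entropy formula. These thresholds arise because mFDR is a ratio of
expectations. An event of probability $1/n$ matters if it produces order $n$ false
discoveries.

Several ingredients have earlier sources. Bounding false discoveries through the
null empirical process goes back at least to Genovese and Wasserman~\cite{GW}.
Randomized online tests appear in~\cite{XR}. Our summability condition is a form of
the complete convergence of Hsu and Robbins~\cite{HR}. Szynal~\cite{Sz} showed that
their law holds under four-wise independence and can fail under pairwise
independence.

Section~\ref{sec_gai} reviews GAI and introduces the new assumption.
Section~\ref{sec_iai} defines Insured Alpha Investing and proves its validity and
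optimality. Section~\ref{sec_limits} determines how much dependence a database can
tolerate. The longer arguments are in the Appendix.

\section{Generalized Alpha Investing and mFDR}
\label{sec_gai}

\subsection{Notation and Assumptions}

Fix $0<\alpha<1$ and $\eta>0$. Hypothesis $H_j$ has $p$-value $p_j\in[0,1]$, and
$\HH$ is the fixed, unknown set of indices of the true nulls. A \emph{model}
consists of $\HH$ and a joint law of the $p$-values. An \emph{online procedure}
computes the decision $R_j\in\{0,1\}$ from $p_1,\dots,p_j$ and independent auxiliary
randomness. We put $V_j=R_j\one\{j\in\HH\}$, so that $R(n)$ and $V(n)$ are the
partial sums of $R_j$ and $V_j$. A procedure is \emph{valid} for a class of models
if $mFDR_\eta(n)\le\alpha$, or equivalently
\begin{equation}
E[V(n)-\alpha R(n)]\le\alpha\eta,
\label{eq_valid}
\end{equation}
for every $n$ and every model in the class. Unmarked integrals are over $[0,1]$
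with respect to Lebesgue measure.

As in~\cite{AR}, we may use a known bound on the power of the tests. We write it as
a continuous nondecreasing function $\rho:[0,1]\to[0,1]$ of the level, with
$\rho(u)>u$ on $(0,1)$. The choice $\rho\equiv1$ assumes nothing about the false
nulls. For tests $R_j=\one\{p_j\le\alpha_j\}$, the assumption of~\cite{AR} reads as
follows.

\begin{assumption}
\label{ass_cond}
$P(R_j=1\mid R_1,\dots,R_{j-1})$ is at most $\alpha_j$ if $j\in\HH$, and at most
$\rho(\alpha_j)$ otherwise.
\end{assumption}

To state its replacement, divide the stream into blocks
$B_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$. Define the \emph{excess} of block $k$ by
\[
\Delta_k=\sup_{I,u}\ \max\Big\{\sum_{j\in I\cap\HH}(\one\{p_j\le u\}-u),\
\sum_{j\in I\setminus\HH}(\one\{p_j\le u\}-\rho(u))\Big\},
\]
where $u\in(0,1)$ and $I$ ranges over the intervals of $B_k$, including the empty
one. Thus $0\le\Delta_k\le2^k$.

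\begin{assumption}
\label{ass_new}
There are known numbers $b_k,e_k\ge0$ with $E(\Delta_k-b_k)_+\le e_k$ for all $k$.
We call the pair $(b,e)$ \emph{mild} if $b_k=o(2^k)$ and $\sum_ke_k<\infty$.
\end{assumption}

\subsection{Generalized Alpha Investing}

From the past decisions, a GAI procedure chooses a level $\alpha_j\in(0,1)$, a price
$\varphi_j$ and a reward $\psi_j$ satisfying
\begin{equation}
0\le\psi_j\le\min\Big(\frac{\varphi_j}{\rho(\alpha_j)}+\alpha,\
\frac{\varphi_j}{\alpha_j}+\alpha-1\Big).
\label{eq_gai}
\end{equation}
Its wealth starts at $\alpha\eta$, changes by $R_j\psi_j-\varphi_j$ at step $j$, and
must stay nonnegative. The main theorem of~\cite{AR} is that
Assumption~\ref{ass_cond} then implies~\eqref{eq_valid}.

\subsection{Forms of Dependence}

Let $D=(D_n)$ be a nondecreasing sequence with $D_1\ge1$.

\begin{definition}
A family $(p_j)_{j\in A}$ is \emph{$D$-decoupled} if, for all $n$ and all
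nonnegative measurable functions $f_j$,
\begin{equation}
E\prod_{j\in A,\,j\le n}f_j(p_j)\le
\prod_{j\in A,\,j\le n}\big(E f_j(p_j)^{D_n}\big)^{1/D_n}.
\label{eq_dec}
\end{equation}
\end{definition}

Inequality~\eqref{eq_dec} is known to hold when the $p$-values appearing in it have
any of the following forms.
\begin{itemize}
\item \emph{Shared records.} They are functions of independent records, and each
record is used by at most $D_n$ of them. This is Finner's inequality~\cite{Fi}.
\item \emph{Dependency graphs.} They have a dependency graph of maximal degree at
most $D_n-1$. One colors the graph and applies H\"older's inequality, as
in~\cite{Ja}.
\item \emph{Gaussian statistics.} Each is a function of its own coordinate of a
Gaussian vector whose correlation matrix has largest eigenvalue at most
$D_n$~\cite[Theorem 1(i)]{CDP}. This includes two-sided tests and correlations of
either sign.
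\end{itemize}
Our procedures will know $D$, but not the pattern of sharing, the graph or the
correlations.

\begin{proposition}
\label{prop_mild}
Let $D_n=o(n/\log n)$. There is a mild pair $(b,e)$, depending only on $D$, for
which Assumption~\ref{ass_new} holds in every model of the following kind. For all
$u$, $P(p_j\le u)$ is at most $u$ if $j\in\HH$ and at most $\rho(u)$ otherwise.
Moreover, each of the two families $(p_j)_{j\in\HH}$ and $(p_j)_{j\notin\HH}$ has
at least one of these properties:
\begin{enumerate}
\item[(i)] its bounds also hold conditionally on $p_1,\dots,p_{j-1}$;
\item[(ii)] it is four-wise independent;
\item[(iii)] it is $D$-decoupled.
\end{enumerate}
\end{proposition}

The proof, with explicit $b_k$ and $e_k$, is in the Appendix. Property (i) is the
usual $p$-value form of Assumption~\ref{ass_cond}. If $\rho\equiv1$, the false nulls
have property (i) automatically. Their $p$-values may then depend in any way on each
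other and on the true nulls, including future ones.

\section{Insured Alpha Investing Procedure}
\label{sec_iai}

\subsection{Definition}

GAI itself can fail in the models of Proposition~\ref{prop_mild}. Let
$\rho\equiv1$ and $a=\alpha/(1+\alpha)$. Let the even hypotheses be true, with
independent uniform $p$-values. Let the odd ones be false, with
$p_{2i-1}=\one\{p_{2i}>a\}$. Alpha Investing can afford to test at level $a$ right
after each odd rejection, and at small summable levels otherwise. It then rejects
both members of a pair exactly when $p_{2i}\le a$, so $mFDR_\eta(n)\to1/2$. The
trouble is that the rule changes its level free of charge. We shall attach a price
to such changes.

\begin{definition}
\label{def_iai}
An \emph{Insured Alpha Investing procedure} fixes a \emph{premium}
$\Pi\in[0,\alpha\eta]$. At step $j$ it computes a rejection probability
$r_j\in[0,1]$, a \emph{charge} $h_j$ and a \emph{deductible} $d_j\ge0$, each a
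bounded function of $p_1,\dots,p_j$. It sets $R_j=\one\{U_j\le r_j\}$, where the
$U_j$ are independent auxiliary uniforms on $(0,1)$. Its wealth
\begin{equation}
W(0)=\alpha\eta-\Pi,\qquad W(j)=W(j-1)+\alpha r_j-h_j-d_j
\label{eq_wealth}
\end{equation}
must stay nonnegative.
\end{definition}

The wealth is credited with the probability $r_j$ and not with the decision $R_j$,
so the auxiliary randomness cannot exhaust it.

Below, a stopping time refers to the filtration whose $j$th $\sigma$-field is
generated by all the $p$-values and by $U_1,\dots,U_j$. This covers every rule that
stops according to past $p$-values and decisions. Put
\[
X(n)=\sum_{j\le n}\big(r_j\one\{j\in\HH\}-h_j-d_j\big).
\]

\begin{lemma}
\label{lem_ledger}
For every bounded stopping time $\tau$, we have
$E[V(\tau)-\alpha R(\tau)]\le\alpha\eta-\Pi+E\,X(\tau)$.
\end{lemma}
\begin{proof}
The pair $(r_j,\one\{\tau\ge j\})$ is independent of $U_j$. Hence the left side is
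the expectation of $\sum_{j\le\tau}(\one\{j\in\HH\}-\alpha)r_j$.
By~\eqref{eq_wealth} this sum equals $X(\tau)+W(0)-W(\tau)$, and $W(\tau)\ge0$.
\end{proof}

\begin{definition}
A \emph{contract} is a pair $(r,h)$ of bounded measurable functions on $[0,1]$ with
$0\le r\le1$. It has \emph{exposure} $K$ if there are nonnegative measures
$\nu_0,\nu_1$ on $(0,1)$, of combined mass at most $K$, such that for all $p$
\begin{equation}
r(p)-h(p)\le\int(\one\{p\le u\}-u)\,d\nu_0(u),\qquad
-h(p)\le\int(\one\{p\le u\}-\rho(u))\,d\nu_1(u).
\label{eq_exp}
\end{equation}
A \emph{run} is an interval of tests within one block on which $r_j=r(p_j)$ and
$h_j=h(p_j)$ for a single contract.
\end{definition}

Taking a \emph{stake} $\delta\in[0,1]$ in a contract means using
$(\delta r,\delta h)$, which has exposure $\delta K$. The \emph{void} contract
$(0,0)$ has exposure zero.

\begin{proposition}
Every GAI procedure satisfies Definition~\ref{def_iai} with $\Pi=0$ and $d_j=0$. Its
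$j$th test is a contract of exposure $1+2\psi_j$.
\end{proposition}
\begin{proof}
Take $r(p)=\one\{p\le\alpha_j\}$ and $h=\varphi_j-(\psi_j-\alpha)r$. Then
$\alpha r-h=\psi_jr-\varphi_j$, which is the GAI update. By~\eqref{eq_gai},
\[
r-h\le(1+\psi_j-\alpha)(r-\alpha_j),\qquad
-h\le(\psi_j-\alpha)_+\,(r-\rho(\alpha_j)).\qedhere
\]
\end{proof}

Under Assumption~\ref{ass_cond} these two inequalities give $E\,X(n)\le0$, and
Lemma~\ref{lem_ledger} reduces to the theorem of~\cite{AR}. The next theorem does
without that assumption.

\begin{theorem}
\label{thm_valid}
Let $L_k\ge0$ be constants with $\sum_kL_ke_k\le\Pi$. Suppose that an Insured Alpha
Investing procedure divides each block $B_k$ into runs whose exposures add up to at
most $L_k$. Suppose also that it pays a deductible of at least $Kb_k$ at the first
test of each run in $B_k$ with exposure $K$. The runs and their contracts may depend
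on the $p$-values. Then, under Assumption~\ref{ass_new},
$mFDR_\eta(\tau)\le\alpha$ for every stopping time $\tau$ with
$E\,R(\tau)<\infty$.
\end{theorem}
\begin{proof}
Let $I$ be an initial segment of a run in $B_k$ with exposure $K$. Sum the first
inequality of~\eqref{eq_exp} over $I\cap\HH$ and the second over $I\setminus\HH$.
This gives $\sum_{j\in I}(r_j\one\{j\in\HH\}-h_j)\le K\Delta_k$. After the
deductible, $I$ contributes at most $K(\Delta_k-b_k)$ to $X$. Hence, on every sample
path,
\[
\sup_nX(n)\le\sum_kL_k(\Delta_k-b_k)_+ .
\]
The right side has expectation at most $\Pi$. Lemma~\ref{lem_ledger} gives the claim
for $\min(\tau,n)$, and monotone convergence gives it for $\tau$.
\end{proof}

\subsection{Optimizing the Insured Alpha Investing Procedure}
\label{sec_opt}

We now show that the insurance costs nothing in the long run. Power is measured on
streams with a two-group distribution
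\[
G(u)=\pi_0u+(1-\pi_0)F(u),\qquad\alpha<\pi_0<1,
\]
where $F\le\rho$ is a distribution function. Validity never relies on this form.
Define
\[
\pi_*=\inf_{0<v<1}\frac{\rho(v)-G(v)}{\rho(v)-v}.
\]

\begin{definition}
Such a $G$ is \emph{regular} if it has a nonincreasing density $g$ and
$\alpha g(0+)>\pi_*$. A sequence of $p$-values is \emph{$G$-typical} if its
empirical distribution functions satisfy
$\sup_u|\hat G_n(u)-G(u)|=O((\log n)^{-1/3})$.
\end{definition}

We write $P_G$ and $E_G$ when the $p_j$ are independent with law $G$. Such a
sequence is almost surely typical, by the Dvoretzky--Kiefer--Wolfowitz inequality.
Typicality is a property of the sample path, so dependent streams can have it too.

For regular $G$ we have $\pi_0\le\pi_*\le g(1-)$. The first inequality follows from
$F\le\rho$. For the second, $G(v)\ge v$ shows that the ratio defining $\pi_*$ is at
most $(1-G(v))/(1-v)$. In particular $\pi_*=\pi_0$ if $F=\rho$, and $\pi_*=g(1-)$ if
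$\rho\equiv1$. By concavity there is a unique $t^*\in(0,1)$ with
\[
\alpha G(t^*)=\pi_*t^*,
\]
and $\alpha G(t)>\pi_*t$ exactly when $0<t<t^*$.

For $t,v\in(0,1)$ let $C(t,v)$ be the contract
\[
r(p)=\one\{p\le t\},\qquad h(p)=w\,(\rho(v)-\one\{p\le v\}),\qquad
w=\frac{t}{\rho(v)-v}.
\]
Since $r(p)-h(p)=(\one\{p\le t\}-t)+w(\one\{p\le v\}-v)$, it has exposure $K=1+2w$.
For $v=t$ it is the expected reward optimal test of~\cite{AR}. For $\rho\equiv1$ its
charge is that of SAFFRON~\cite{SAFFRON}. Its mean gain under $G$ is
\[
\mu(t,v)=\int(\alpha r-h)g=\alpha G(t)-t\,\frac{\rho(v)-G(v)}{\rho(v)-v}.
\]
This is positive for some $v$ if and only if $t<t^*$.

Let $(b,e)$ be mild, and set $\epsilon_k=2^{-k}b_k+(k+1)^{-1/3}$ and
$\Pi=\alpha\eta/2$. Choose positive constants $L_k$ with
\[
L_k\to\infty,\qquad L_k\epsilon_k\to0,\qquad L_k\epsilon_k\le\tfrac18,\qquad
\sum_kL_ke_k\le\Pi.
\]
A small multiple of a sufficiently slowly growing sequence will do. The numbers
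$a_k=\sup_{i\ge k}(L_i\epsilon_i)^{1/3}$ lie in $(0,1/2]$ and decrease to zero.

\begin{definition}
\label{def_rule}
The \emph{rate optimal rule} starts block $B_k$ with wealth $W_k=W(2^k-1)$. It
considers the contracts $C(t,v)$ for which $t$ and $v$ are multiples of $2^{-k}$,
$K\le L_k$, and the average of $\alpha r-h$ over all earlier $p$-values is at least
$a_k$. If there are none, or if $k=0$, it uses the void contract. Otherwise it picks
one with the largest $t$, denoted $t_k$, takes the stake
\[
\delta_k=\min\Big(1,\frac{W_k}{a_k^22^k}\Big),
\]
and pays the deductible $\delta_kKb_k$. If applying this contract to some $p_j$
would give $W(j)\le0$, it uses the void contract for that test and for the rest of
the block.
\end{definition}

The deductible is at most $\delta_ka_k^32^k\le W_k/2$, so the wealth always stays
positive. The rule does not use $G$.

\begin{theorem}
\label{thm_opt}
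Let $(b,e)$ be mild and let $G$ be regular.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass_new}, the rate optimal rule has
$mFDR_\eta(\tau)\le\alpha$ for every stopping time with $E\,R(\tau)<\infty$.
\item[(b)] On every $G$-typical sequence, in all sufficiently late blocks it rejects
exactly when $p_j\le t_k$, and $t_k\to t^*$. Hence $R(n)/n\to G(t^*)$.
\item[(c)] Let any online procedure be valid for the models with independent
$p$-values, uniform true nulls and power bound $\rho$. Then
$\limsup_nE_GR(n)/n\le G(t^*)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Theorem~\ref{thm_valid}. Part (b) is Lemma~\ref{lem_growth} in
the Appendix.

Part (c) is the standard two-group bound (compare~\cite{GW,SC}), which we include to
identify the benchmark. For an online procedure write
\begin{equation}
q_j(x)=P_G(R_j=1\mid p_j=x),\qquad\bar q_n=\frac1n\sum_{j\le n}q_j,
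\label{eq_q}
\end{equation}
so that $E_GR(n)/n=\int\bar q_ng$. We have $\pi_*<1$, since otherwise $g\equiv1$,
which is not regular. The function $F_*(u)=(G(u)-\pi_*u)/(1-\pi_*)$ is a
distribution function because $g\ge\pi_*$. It is at most $\rho$ by the definition of
$\pi_*$.

Make each hypothesis true with probability $\pi_*$, independently, and give the
false ones the law $F_*$. The $p$-values then have law $P_G$.
Averaging~\eqref{eq_valid} over $\HH$ and writing $x_n=\int\bar q_n$, we get
\[
\pi_*x_n\le\alpha\int\bar q_ng+\frac{\alpha\eta}n.
\]
Since $g$ is nonincreasing, $\int\bar q_ng\le G(x_n)$. Thus $\limsup x_n\le t^*$,
and the claim follows.
\end{proof}

The same proof bounds the rate of true discoveries in the two-group model by
$(1-\pi_0)F(t^*)$, and by (b) the rule attains this rate.

Fractional stakes give a gain even under independence. Suppose that $g$ is bounded
and $\eta=1-\alpha$. By~\eqref{eq_gai}, the levels that a GAI procedure uses while
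it has no rejection sum to at most $\alpha$. So with positive $P_G$-probability it
never rejects anything. The rate optimal rule reaches the optimal rate with
probability one.

\section{Limits of Dependence in a Public Database}
\label{sec_limits}

By Proposition~\ref{prop_mild} and Theorem~\ref{thm_opt}, four-wise independence is
as good as independence in the long run. So is data reuse of order $o(n/\log n)$. We
now show that no online procedure can go further.

Throughout this section $\rho\equiv1$ and $G$ is regular, so that
$g\ge\pi_*>\alpha$. In each class of models considered, the null $p$-values are
exactly uniform and have the stated dependence. The other $p$-values are
unrestricted.

\subsection{Three-wise Independence}

\begin{theorem}
\label{thm_three}
\begin{enumerate}
\item[(a)] Every online procedure that is valid for three-wise independent nulls has
$E_GR(n)=o(n)$.
\item[(b)] If $g$ is bounded, every such procedure has
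$\sum_jP_G(R_j=1)/j<\infty$.
\item[(c)] Conversely, let $x_j\in(0,1]$ be nonincreasing with
$\sum_jx_j/j<\infty$. Some Insured Alpha Investing procedure is valid for pairwise
independent nulls and has $P_G(R_j=1)\ge cx_j$ for all $j$, with $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose that $E_GR(n_i)\ge\epsilon n_i$ along a sequence with $n_{i+1}\ge2n_i$,
where $\epsilon>0$. Choose $M\ge1$ with $\int(g-M)_+\le(1-\alpha)\epsilon/2$, and put
$m=\min(g,M)$. Then
\[
\sum_{j\le n_i}\int q_j(m-\alpha g)\ge(1-\alpha)\epsilon n_i/2.
\]
Take the constants $c,C$ of Lemma~\ref{lem_three}. Let $T=n_i$ with probability
$c/(2n_i)$ for $i\le N$, and $T=0$ otherwise. Then $P(T\ge j)\le c/j$, so the lemma
gives $Nc(1-\alpha)\epsilon/4\le C$. This is false for large $N$.

(b) Apply Lemma~\ref{lem_three} with $m=g$ and with $P(T\ge j)=c/j$ for
$1\le j\le n$, $T\le n$. Then let $n\to\infty$.

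(c) Take a contract $C(t,v)$ with $\mu(t,v)>0$. It has $h\ge0$ and $\int(r-h)=0$. By
Chebyshev's inequality, the hypothesis of Lemma~\ref{lem_stakes} holds with
$\theta=\mu(t,v)/2$ and $\zeta_k=O(2^{-k})$. Since $\sum_kx_{2^k}<\infty$, part (i)
of that lemma applies.
\end{proof}

For bounded $g$, pairwise or three-wise independence therefore permits order
$n/(\log n)^{1+\epsilon}$ expected discoveries, but not order $n/\log n$.

\subsection{The Price of Data Reuse}

For a positive integrable function $m$, let $\Ent(m)=\int m\log(m/\int m)$. For
$0<\kappa<\infty$ define
\begin{align*}
\MM_\kappa&=\{m:\ \alpha\le m\le g,\ \Ent(m)\le\kappa\},\\
\Gamma(\kappa)&=\sup\Big\{\int rg:\ 0\le r\le1,\ \int rm\le\alpha\int rg
\text{ for all }m\in\MM_\kappa\Big\},\\
\kappa^*&=\inf\{\Ent(m):\ \alpha\max(1,g)\le m\le g\}.
\end{align*}
The function $m$ represents the part of the observed density $g$ that could be due
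to true nulls. If $D_n\sim\kappa n/\log n$, the nulls can produce this part with
probability about $n^{-\Ent(m)/\kappa}$. A procedure must guard against it when this
probability exceeds $1/n$. The next theorem makes this precise.

\begin{theorem}
\label{thm_reuse}
We have $0<\kappa^*\le\infty$. Suppose that $D_n(\log n)/n\to\kappa\in[0,\infty]$.
Let $\mathcal R$ be the supremum of $\liminf_nE_GR(n)/n$ over the online procedures
valid for $D$-decoupled nulls.
\begin{enumerate}
\item[(a)] $\mathcal R=G(t^*)$ if $\kappa=0$, and $\mathcal R<G(t^*)$ otherwise.
\item[(b)] If $0<\kappa<\kappa^*$, then $\mathcal R=\Gamma(\kappa)>0$.
\item[(c)] If $\kappa>\kappa^*$ or $\kappa=\infty$, then $\mathcal R=0$.
\item[(d)] If $g$ is bounded and $\kappa^*<\kappa<\infty$, the supremum of
$\liminf_n\log E_GR(n)/\log n$ over the same procedures is $\kappa^*/\kappa$.
\end{enumerate}
All four statements remain true with $\limsup$ in place of $\liminf$. They also
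remain true if validity is required only for shared records.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Let a procedure be valid for shared records, and let
$0<\kappa<\infty$. Choose a subsequence along which $E_GR(n)/n$ tends to its upper
limit and $\bar q_n$ converges weak-$*$ in $L^\infty$ to some $r$.
Lemma~\ref{lem_cluster} with $\kappa'=\kappa$ shows that $\int r(m-\alpha g)\le0$
for every $m\in\MM_\kappa$. Therefore
\[
\limsup_nE_GR(n)/n=\int rg\le\Gamma(\kappa).
\]
If $\kappa=\infty$, this argument applies with every finite value in its place.
Lemma~\ref{lem_dual}(iii) now gives $\kappa^*>0$, part (c), and the strict
inequality in (a). The case $\kappa=0$ follows from Proposition~\ref{prop_mild} and
Theorem~\ref{thm_opt}.

For (d), let $\kappa'>\kappa^*$. By Lemma~\ref{lem_dual}(iii), some
$m\in\MM_{\kappa'}$ satisfies $m\ge(\alpha+\epsilon)g$ with $\epsilon>0$. Since $g$
is bounded and $g>\alpha$, Lemma~\ref{lem_cluster} supplies an approximation
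$m'\ge(\alpha+\epsilon/2)g$. It follows that $E_GR(n)=o(n^{\kappa'/\kappa})$.

\emph{Lower bounds.} Let $0<\kappa<\infty$ and $0<\kappa'<\kappa^*$. Let $r$ be
strictly feasible for $\kappa'$, as defined in Lemma~\ref{lem_dual}. Take $h$ and
$\lambda$ from that lemma, put $f=r-h$, and choose $\theta$ with
$\kappa'/\lambda<\theta<\int(\alpha r-h)g$. Let $I\subset[1,n]$ be an interval.
Since $\int e^{\lambda f}=1$, inequality~\eqref{eq_dec} gives
$E\prod_{j\in I\cap\HH}e^{\lambda f(p_j)/D_n}\le1$. By Markov's inequality,
\[
P\Big(\sum_{j\in I\cap\HH}f(p_j)>\theta n\Big)\le e^{-\lambda\theta n/D_n}
=n^{-\lambda\theta/\kappa+o(1)}.
\]
So Lemma~\ref{lem_stakes} applies with $\zeta_k=2^{-k(\lambda\theta/\kappa+o(1))}$,
where $\lambda\theta>\kappa'$.

For (b), take $\kappa'=\kappa$. Lemma~\ref{lem_stakes}(ii) gives
$\mathcal R\ge\int rg$, and Lemma~\ref{lem_dual}(ii) then gives
$\mathcal R\ge\Gamma(\kappa)>0$. For (d), Lemma~\ref{lem_stakes}(i) with
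$x_j=j^{\kappa'/\kappa-1}$ gives $E_GR(n)\ge cn^{\kappa'/\kappa}$. Now let $\kappa'$
increase to $\kappa^*$.
\end{proof}

The procedures in parts (b) and (d), and in Theorem~\ref{thm_three}(c), are tuned to
$G$. They are valid whether or not the stream follows $G$.

\section{Conclusions}

Conditional validity is not needed for finite-sample mFDR control by alpha
investing. With a premium, deductibles and fractional stakes, a bound on the excess
counts is enough. When the bound is mild, the long-run discovery rate is the same as
the best rate under independence. The converses locate the limits of this statement.
They lie between three-wise and four-wise independence, and at data reuse of order
$n/\log n$.

The results have limitations. The optimal rule needs the $p$-values themselves, and
it randomizes in its early blocks. Its power guarantee is asymptotic, and we have
not tuned its constants or studied it on short streams. At $\kappa=\kappa^*$ we have
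only the bound $\mathcal R\le\Gamma(\kappa^*)$. Finally, the converse in
Theorem~\ref{thm_reuse} uses shared records, and we do not claim that its constants
are sharp within the Gaussian class.

\section{Appendix}

\subsection{Technical Results and Proofs}

\begin{proof}[Proof of Proposition~\ref{prop_mild}]
Let $A$ index one of the two families, and let $\beta(u)$ be its bound, either $u$
or $\rho(u)$. Put $N=2^k$ and, for an interval $I\subset B_k$,
\[
S(I,u)=\sum_{j\in I\cap A}(\one\{p_j\le u\}-\beta(u)).
\]
We first bound $P(S(I,u)>\epsilon N)$. In case (i), the Azuma--Hoeffding inequality
gives $e^{-2\epsilon^2N}\le\epsilon^{-4}N^{-2}$. In case (ii), $ES\le0$ and
$E(S-ES)^4\le N/4+3N^2/16\le N^2$, which again gives $\epsilon^{-4}N^{-2}$. In case
(iii), inequality~\eqref{eq_dec} and Hoeffding's lemma give
$Ee^{s(S-ES)}\le e^{ND_{2N}s^2/8}$, and hence the bound $e^{-2\epsilon^2N/D_{2N}}$.

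Let $J\le N$ be a power of two, and cut $B_k$ into $J$ equal pieces. Enlarging $I$
to a union of consecutive pieces lowers $S$ by at most $2N/J$. For $1\le i\le J$ let
$u_i=\max\{u\in[0,1]:\beta(u)\le i/J\}$, when this set is nonempty. Every
$u\in(0,1)$ has some $u_i\ge u$ with $\beta(u_i)\le\beta(u)+1/J$. Replacing $u$ by
$u_i$ lowers $S$ by at most $N/J$. Thus $\sup_{I,u}S>4N/J$ forces one of at most
$J^3$ fixed sums to exceed $N/J$.

Choose powers of two $J_k\le k+1$ with $J_k\to\infty$ and
$2^k/(J_k^2D_{2^{k+1}})\ge k$ for all large $k$. This is possible because
$D_n=o(n/\log n)$. Since $\Delta_k\le2^k$, Assumption~\ref{ass_new} holds with
\[
b_k=\frac{2^{k+2}}{J_k},\qquad
e_k=2^{k+1}J_k^3\Big(J_k^42^{-2k}+\exp\Big(-\frac{2^{k+1}}{J_k^2D_{2^{k+1}}}\Big)\Big).
\]
This pair is mild.
\end{proof}

\begin{lemma}
\label{lem_growth}
Let $G$ be regular and let the $p$-values be $G$-typical. Then $t_k\to t^*$. For all
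large $k$, the rate optimal rule has $\delta_k=1$ and keeps its contract throughout
$B_k$.
\end{lemma}
\begin{proof}
Up to a constant, the gain $\alpha r-h$ of $C(t,v)$ equals
$\alpha\one\{p\le t\}+w\one\{p\le v\}$, and $\alpha+w\le K$. Also
$L_k\epsilon_k\le a_k^3$. By typicality there is therefore a constant $C$ such that,
for large $k$ and every $C(t,v)$ with $K\le L_k$:
\begin{itemize}
\item the average gain over the tests before $B_k$ is within $Ca_k^3$ of $\mu(t,v)$;
\item for each $\ell\le2^k$, the total gain over the first $\ell$ tests of $B_k$ is
within $Ca_k^32^k$ of $\ell\mu(t,v)$.
\end{itemize}

Fix a dyadic $t\in(0,t^*)$. By continuity, $\mu(t,v)>0$ for some dyadic $v$. This
contract is eligible in Definition~\ref{def_rule} for all large $k$, so
$\liminf t_k\ge t^*$. For large $k$ the chosen contract has
$\mu\ge a_k-Ca_k^3\ge\frac34a_k>0$, so $t_k<t^*$. Thus $t_k\to t^*$.

Applying the chosen contract to the first $\ell\ge1$ tests of $B_k$ leaves a wealth
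of at least
\[
W_k-(C+1)\delta_ka_k^32^k+\tfrac34\delta_ka_k\ell.
\]
Since $W_k\ge\delta_ka_k^22^k$, this is at least $\frac34\delta_ka_k\ell>0$ for
large $k$. So the contract is kept, and $W_{k+1}\ge\frac34\delta_ka_k2^k$. As
$a_{k+1}\le a_k$, it follows for large $k$ that
\[
\delta_{k+1}\ge\min\Big(1,\frac{3\delta_k}{8a_k}\Big)\ge\min(1,2\delta_k).
\]
The stakes are positive, so they reach $1$ and stay there.
\end{proof}

The remaining lemmas use the conventions of Section~\ref{sec_limits} and the
notation~\eqref{eq_q}.

\begin{lemma}
\label{lem_stakes}
Let $(r,h)$ be a contract with $h\ge0$. Put $f=r-h$ and $\mu=\int(\alpha r-h)g$, and
let $0<\theta<\mu$. Suppose that, throughout a class of models,
\[
P\Big(\sum_{j\in I\cap\HH}f(p_j)>\theta n\Big)\le\zeta_k
\quad\text{for all $k$, all $n\in B_k$ and all intervals $I\subset[1,n]$.}
\]
\begin{enumerate}
\item[(i)] If $x_j\in(0,1]$ is nonincreasing and $\sum_k2^kx_{2^k}\zeta_k<\infty$,
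then some Insured Alpha Investing procedure valid for the class has
$P_G(R_j=1)\ge cx_j$ for all $j$, with $c>0$.
\item[(ii)] If $\sum_k2^k\zeta_k<\infty$ and $\epsilon>0$, then some such procedure
has $\liminf_jP_G(R_j=1)\ge\int rg-\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\theta_1\in(\theta,\mu)$ and define
\[
Y_k=\max_{n\in B_k}\ \max_{I\subset[1,n]}
\Big(\sum_{j\in I\cap\HH}f(p_j)-\theta_1n\Big)_+ ,
\]
where $I$ ranges over intervals. Let $J$ be a power of two with
$2\|f\|_\infty/J\le\theta_1-\theta$. If $2^k\ge J$, round $n$ and the endpoints of
$I=(i,i']$ down to multiples of $2^k/J$. The rounded $n$ stays in $B_k$, and the sum
changes by at most $(\theta_1-\theta)n$. If $2^k<J$, do not round. In both cases at
most $(2J)^3$ triples remain, so $P(Y_k>0)\le(2J)^3\zeta_k$. Since
$Y_k\le2^{k+1}\|f\|_\infty$, we get $EY_k\le C2^k\zeta_k$ uniformly over the class.

Both procedures use $\Pi=\alpha\eta/2$, deterministic stakes $\delta_j$ in $(r,h)$,
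and deterministic deductibles. From the first step that would make the wealth
negative, they stop for good and set $r_j=h_j=d_j=0$. Because $h\ge0$, before
stopping we have
\[
X(n)\le\sum_{j\le n}\big(\delta_jf(p_j)\one\{j\in\HH\}-d_j\big),
\]
and afterwards $X$ is constant. Write $y_j=\alpha r(p_j)-h(p_j)$, and let
$\delta\in(0,1)$ be a parameter.

For (i), take $\delta_j=\delta x_j$ and $d_j=\theta_1\delta_j$. Summation by parts
writes the last sum as a combination of the sums
$\sum_{j\le\ell}(f(p_j)\one\{j\in\HH\}-\theta_1)$, $\ell\le n$. The weights are
nonnegative, and those with $\ell\in B_k$ total at most $\delta_{2^k}$. Therefore
\[
\sup_nX(n)\le\delta\sum_kx_{2^k}Y_k.
\]
In the same way, the unstopped wealth satisfies
$W(n)-W(0)\ge\delta\inf_{\ell\ge0}\sum_{j\le\ell}(y_j-\theta_1)$. This infimum is
finite $P_G$-almost surely, by the strong law.

For (ii), choose $\gamma>0$ such that $2\xi:=\mu/(1+\gamma)-\theta_1$ is positive.
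Take $\delta_j=\min(1,\delta j^\gamma)$, and define $d_j$ by
$\sum_{j\le n}d_j=\theta_1n\delta_n$. A sum over $j\le n$ weighted by $\delta_j$ is
now a nonnegative combination of sums over intervals $[i,n]$, with total weight
$\delta_n$. Therefore
\[
\sup_nX(n)\le\sum_k\delta_{2^{k+1}}Y_k.
\]
By the strong law, $Z=\sup_{i\le n}\big(\sum_{j=i}^n(\mu-y_j)-\xi n\big)_+$, with the
supremum over both $i$ and $n$, is finite $P_G$-almost surely. Also
$\delta_j\ge\delta_n(j/n)^\gamma$ for $j\le n$, so
$\sum_{j\le n}\delta_j\ge n\delta_n/(1+\gamma)$. The unstopped wealth thus satisfies
\[
W(n)-W(0)\ge\delta_n(\xi n-Z)\ge-\delta Z(Z/\xi)^\gamma.
\]

In both cases, as $\delta\to0$, the expectation of the bound on $\sup_nX(n)$ tends
to zero uniformly over the class. So Lemma~\ref{lem_ledger} gives validity for small
$\delta$. The $P_G$-probability of ever stopping also tends to zero. Finally,
$\int rg>0$ and
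\[
P_G(R_j=1)\ge\delta_j\Big(\int rg-P_G(\text{the procedure stops})\Big).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem_dual}
Let $0<\kappa<\infty$. Call $r:[0,1]\to[0,1]$ \emph{strictly feasible} for $\kappa$
if $\sup_{m\in\MM_\kappa}\int rm<\alpha\int rg$.
\begin{enumerate}
\item[(i)] If $r$ is strictly feasible, there are $\lambda>0$ and a bounded $h\ge0$
with $\int e^{\lambda(r-h)}=1$ and $\int(\alpha r-h)g>\kappa/\lambda$.
\item[(ii)] If $\kappa<\kappa^*$, strictly feasible functions exist, and
$\Gamma(\kappa)$ is the supremum of $\int rg$ over them.
\item[(iii)] We have $\kappa^*>0$ and $\Gamma(\kappa)<G(t^*)$, and
$\Gamma(\kappa)\to0$ as $\kappa\to\infty$. If $\kappa>\kappa^*$, then $\MM_\kappa$
contains some $m\ge(\alpha+\epsilon)g$ with $\epsilon>0$, and hence
$\Gamma(\kappa)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The functional $\Ent$ is convex, because $x\log(x/y)$ is jointly convex. It is lower
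semicontinuous in $L^1$, by Fatou's lemma. As $\MM_\kappa$ is dominated by $g$, it is
therefore convex and weakly compact in $L^1$. The set $\{0\le r\le1\}$ is convex and
weak-$*$ compact in $L^\infty$.

(i) Note that $\int r>0$. For $\lambda>0$ consider the equation
$\int\min(g/c,e^{\lambda r})=1$. Its left side is jointly continuous in
$(c,\lambda)$ and nonincreasing in $c$. It is at least $1$ at $c=\pi_*$ and at most
$1$ at $c=1$. At a root, $g/c<e^{\lambda r}$ on a set of positive measure, since
$\int e^{\lambda r}>1$. So no larger $c$ is a root. There is thus a unique root
$c_\lambda\in[\pi_*,1]$, and it is continuous in $\lambda$. Put
\[
m_\lambda=\min(g,c_\lambda e^{\lambda r}).
\]
Then $\pi_*\le m_\lambda\le g$ and $\int m_\lambda=c_\lambda$. The function
$\lambda\mapsto\Ent(m_\lambda)$ is continuous and at most $\lambda$.

As $\lambda\to\infty$, we have $\int rm_\lambda\to\int rg>\alpha\int rg$. Strict
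feasibility then forces $\Ent(m_\lambda)>\kappa$ for large $\lambda$. We may
therefore fix $\lambda$ with $\Ent(m_\lambda)=\kappa$. Set
$h=r-\lambda^{-1}\log(m_\lambda/c_\lambda)$. It is bounded and nonnegative, and
$\int e^{\lambda(r-h)}=1$. It is positive only where $m_\lambda=g$. Hence
\[
\int hg=\int hm_\lambda=\int rm_\lambda-\frac\kappa\lambda
<\alpha\int rg-\frac\kappa\lambda.
\]

(ii) The function $\int r(\alpha g-m)$ is affine and continuous in each of $r$ and
$m$, on compact convex sets. The minimax theorem~\cite{Si} therefore gives
\[
\max_{0\le r\le1}\ \min_{m\in\MM_\kappa}\int r(\alpha g-m)
=\min_{m\in\MM_\kappa}\int(\alpha g-m)_+ .
\]
The right side is positive when $\kappa<\kappa^*$, so a strictly feasible $r_0$
exists. If $r$ satisfies the constraints defining $\Gamma(\kappa)$, then
$(1-\epsilon)r+\epsilon r_0$ is strictly feasible for $0<\epsilon\le1$.

(iii) If $\kappa^*=0$, compactness gives an $m$ with $\Ent(m)=0$ and
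$\alpha g\le m\le g$. Such an $m$ is constant, which contradicts
$\alpha g(0+)>g(1-)$.

By compactness, $\Gamma(\kappa)$ is attained at some $r$. We may assume that
$x=\int r>0$. For small $\epsilon>0$, the function
$\pi_*+\epsilon\min(g-\pi_*,1)$ lies in $\MM_\kappa$. Hence
\[
\pi_*x+\epsilon\int r\min(g-\pi_*,1)\le\alpha\int rg\le\alpha G(x).
\]
If the second term on the left were zero, we would have $\int rg=\pi_*x$ and so
$x\le\alpha x$, which is false. Thus $\pi_*x<\alpha G(x)$. This gives $x<t^*$ and
$\Gamma(\kappa)\le G(x)<G(t^*)$.

For $M\ge1$, the function $\min(g,M)$ lies in $\MM_\kappa$ once $\kappa$ is large.
Its constraint gives $(1-\alpha)\Gamma(\kappa)\le\int(g-M)_+$. Therefore
$\Gamma(\kappa)\to0$.

If $\kappa>\kappa^*$, choose $m$ with $\alpha\max(1,g)\le m\le g$ and
$\Ent(m)<\kappa$. Since $g\le m/\alpha$, $\Ent(g)$ is finite. For small
$\epsilon>0$, the function $(1-\epsilon)m+\epsilon g$ lies in $\MM_\kappa$ and is at
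least $(\alpha+\epsilon(1-\alpha))g$.
\end{proof}

\subsection{Constructions for the Converse Results}

Both constructions hide a copy of $P_G$ inside a rare event, on which many of the
apparent signals are true nulls. The first one cancels covariances by mixing, as
Narayanan~\cite{Na} does for random walks. It prescribes the covariances of random
signs through Gaussian variables with sine-transformed correlations, a device
familiar from Krivine~\cite{Kr}.

\begin{lemma}
\label{lem_three}
Let $M\ge1$ and $m=\min(g,M)$. There are constants $c\in(0,1)$ and $C<\infty$ with
the following property. For every procedure valid for three-wise independent nulls,
and every bounded random integer $T\ge0$ with $P(T\ge j)\le c/j$ for all $j\ge1$,
\[
\sum_jP(T\ge j)\int q_j(m-\alpha g)\le C.
\]
\end{lemma}
\begin{proof}
Put $\omega=\int m\in(\alpha,1]$ and $z=m/\omega-1$. Choose $a\in(0,1/2]$ with
$a\|z\|_\infty\le1$. Then $1+sz$ is a probability density for every $s\in[-a,1]$.
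Let $S$ take the values $1$, $-a$, $a/2$ with probabilities proportional to
\[
3a^3,\qquad4-a^2,\qquad8(1-a^2).
\]
Direct calculation gives $ES=ES^3=0$. Set $c=a^2/(2\pi)$ and, for $i\ne j$,
\[
\gamma_{ij}=a^{-2}\,ES^2\,P(T\ge\max(i,j))\le\frac1{2\pi\max(i,j)}.
\]
The matrix $(1/\max(i,j))$ has operator norm at most $4$. This follows from Schur's
test, since $\sum_ii^{-1/2}/\max(i,j)\le4j^{-1/2}$. The matrix with unit diagonal and
off-diagonal entries $-\sin(\pi\gamma_{ij}/2)$ is therefore positive semidefinite.
Let $(Z_j)$ be a centered Gaussian sequence with this covariance. Then
\[
E[\sign Z_i\,\sign Z_j]=\frac2\pi\arcsin(EZ_iZ_j)=-\gamma_{ij}.
\]

Take $S$, $T$, $(Z_j)$ and a fair coin to be independent. On heads put
$s_j=S\one\{j\le T\}$, and on tails put $s_j=a\sign Z_j$. For distinct $i,j,l$ we
have
\[
Es_i=Es_is_j=Es_is_js_l=0.
\]
Indeed, the odd moments vanish on each side of the coin, and the two second moments
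cancel. Given these variables, draw the $p'_j$ independently with densities
$1+s_jz$. Expanding the joint density of any three of them shows that they are
independent and uniform.

Independently, make each hypothesis true with probability $\omega$. Let
$A_j=\{\text{heads},\,S=1,\,T\ge j\}$. If $A_j$ occurs and $H_j$ is false, draw $p_j$
afresh from the density $(g-m)/(1-\omega)$. Otherwise put $p_j=p'_j$. (If
$\omega=1$, all hypotheses are true.) Given $\HH$, this is a model with three-wise
independent uniform nulls. So~\eqref{eq_valid} holds after averaging over $\HH$.

Given $A_j$, the variables $p_1,\dots,p_j$ are independent with density $g$. Given
these values as well, $H_j$ is true with probability $m(p_j)/g(p_j)$. Given the
complement of $A_j$, the truth of $H_j$ is independent of $R_j$ and has probability
$\omega>\alpha$. Therefore
\[
E[V_j-\alpha R_j]\ge P(A_j)\int q_j(m-\alpha g).
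\]
Summing over $j$ proves the claim with $C=2\alpha\eta/P(S=1)$.
\end{proof}

\begin{lemma}
\label{lem_cluster}
Let $\liminf_nD_n(\log n)/n\ge\kappa$, where $0<\kappa<\infty$. Let a procedure be
valid for nulls that share records as permitted by $D$. Let $0<\kappa'<\infty$ and
$m\in\MM_{\kappa'}$. Then there are functions $m'$, arbitrarily close to $m$ in
$L^1$, with
\[
\sum_{j\le n}\int q_j(m'-\alpha g)\le o(n^{\kappa'/\kappa}).
\]
If $g$ is bounded, $m'$ can be taken arbitrarily close to $m$ in $L^\infty$.
\end{lemma}
\begin{proof}
Mix $m$ with a small amount of the constant $\pi_*$. This makes its entropy less than
$\kappa'$ and its infimum greater than $\alpha$. Approximate the result from below by
a simple function; the entropy converges by dominated convergence. Then lower the
values slightly so that the integral over each level set is rational. We obtain $m'$
with $\alpha\le m'\le g$ and $\Ent(m')<\kappa'$. It is constant on each set of a
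partition $A_1,\dots,A_s$ of $[0,1]$ into sets of positive measure, and each
$\int_{A_i}m'$ is rational. If $g$ is bounded, all these approximations can be made
uniform.

Put $\omega=\int m'$, and fix $\epsilon>0$ with $(1+\epsilon)\Ent(m')<\kappa'$. For
large $n$ let $N=\lceil\log^4n\rceil$. Let $\Lambda$ be the least integer with
$\Lambda\ge(1+\epsilon)\omega(\log n)/\kappa$ for which all the numbers
$\Lambda_i=\Lambda\omega^{-1}\int_{A_i}m'$ are integers. It exceeds this lower bound
by $O(1)$.

\emph{The model.} Hypotheses with $j\le N$ or $j>n$ are false, with independent
$p$-values of law $G$. Each remaining hypothesis is independently made true with
probability $\omega$. Independently of this, it is assigned to one of $\Lambda$
clusters uniformly at random. Each cluster has an independent record, which selects
the set $A_i$ with probability $|A_i|$. Each member $j$ of the cluster uses a private
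record to draw $p'_j$ uniformly from the selected set.

Let $\mathcal E$ be the event that exactly $\Lambda_i$ clusters select $A_i$, for
every $i$. If $\mathcal E$ occurs and $H_j$ is false, draw $p_j$ afresh from the
density $(g-m')/(1-\omega)$. Otherwise put $p_j=p'_j$.

The probability that $\Lambda$ independent draws on $s$ points have a given
attainable empirical law is at least $(\Lambda+1)^{-s}e^{-\Lambda H}$, where $H$ is
the relative entropy of that law with respect to the sampling
law~\cite[Theorem 11.1.4]{CT}. Here $H=\Ent(m')/\omega$, so
\begin{equation}
P(\mathcal E)\ge n^{-(1+\epsilon)\Ent(m')/\kappa-o(1)}.
\label{eq_types}
\end{equation}

\emph{Validity applies.} Given $\HH$ and the cluster assignment, the null $p$-values
are uniform and are functions of independent records. For $N<\ell\le n$, consider the
number of true nulls among the first $\ell$ tests that lie in a given cluster. It is
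binomial, with mean at most $\kappa\ell/((1+\epsilon)\log n)$. For large $n$ we also
have $D_\ell\ge\kappa\ell/((1+\epsilon/2)\log n)$. By Chernoff's bound, the
probability that some such count exceeds its $D_\ell$ is at most
$n\Lambda e^{-c\log^3n}=o(1/n)$, for some $c>0$. Outside this event the model shares
records as permitted by $D$, since $D$ is nondecreasing. As $|V(n)-\alpha R(n)|\le n$,
averaging~\eqref{eq_valid} gives
\[
E[V(n)-\alpha R(n)]\le\alpha\eta+o(1).
\]

\emph{The error incurred.} Now condition instead on the cluster records, and let
$N<j\le n$. On $\mathcal E$, the $p'_j$ are independent with density $m'/\omega$. The
$p$-values then have law $P_G$, and given them $H_j$ is true with probability
$m'(p_j)/g(p_j)$. Off $\mathcal E$, the truth of $H_j$ is independent of the
$p$-values and has probability $\omega\ge\alpha$. The first $N$ tests contribute at
least $-\alpha N$. Hence
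\[
E[V(n)-\alpha R(n)]\ge-\alpha N+P(\mathcal E)\sum_{N<j\le n}\int q_j(m'-\alpha g).
\]
Combining the last two displays, for large $n$,
\[
\sum_{j\le n}\int q_j(m'-\alpha g)\le N+\frac{\alpha N+\alpha\eta+1}{P(\mathcal E)}.
\]
By~\eqref{eq_types} and the choice of $\epsilon$, the right side is
$o(n^{\kappa'/\kappa})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} E.~Aharoni and S.~Rosset. Generalized $\alpha$-investing: definitions,
optimality results and application to public databases. \emph{J. R. Stat. Soc. B},
76:771--794, 2014. arXiv:1307.0522.

\bibitem{CDP} W.-K.~Chen, N.~Dafnis, and G.~Paouris. Improved H\"older and reverse
H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280:643--689,
2015.

\bibitem{CT} T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem{Fi} H.~Finner. A generalization of H\"older's inequality and some
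probability inequalities. \emph{Ann. Probab.}, 20:1893--1901, 1992.

\bibitem{FS} D.~P.~Foster and R.~A.~Stine. $\alpha$-investing: a procedure for
sequential control of expected false discoveries. \emph{J. R. Stat. Soc. B},
70:429--444, 2008.

\bibitem{GW} C.~Genovese and L.~Wasserman. A stochastic process approach to false
discovery control. \emph{Ann. Statist.}, 32:1035--1061, 2004.

\bibitem{HR} P.~L.~Hsu and H.~Robbins. Complete convergence and the law of large
numbers. \emph{Proc. Natl. Acad. Sci. USA}, 33:25--31, 1947.

\bibitem{Ja} S.~Janson. Large deviations for sums of partly dependent random
variables. \emph{Random Structures Algorithms}, 24:234--248, 2004.

\bibitem{JM} A.~Javanmard and A.~Montanari. Online rules for control of false
discovery rate and false discovery exceedance. \emph{Ann. Statist.}, 46:526--554,
2018.

\bibitem{Kr} J.-L.~Krivine. Constantes de Grothendieck et fonctions de type positif
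sur les sph\`eres. \emph{Adv. Math.}, 31:16--30, 1979.

\bibitem{Na} S.~Narayanan. Pairwise independent random walks can be slightly
unbounded. arXiv:1807.04910, 2018.

\bibitem{NF} D.~T.~Nguyen and W.~Fithian. Controlling the false discovery rate under
a non-parametric graphical dependence model. arXiv:2506.24126, 2025.

\bibitem{GAIpp} A.~Ramdas, F.~Yang, M.~J.~Wainwright, and M.~I.~Jordan. Online
control of the false discovery rate with decaying memory. In \emph{NeurIPS}, 2017.

\bibitem{SAFFRON} A.~Ramdas, T.~Zrnic, M.~J.~Wainwright, and M.~I.~Jordan. SAFFRON:
an adaptive algorithm for online control of the false discovery rate. In
\emph{ICML}, 2018.

\bibitem{Si} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.},
8:171--176, 1958.

\bibitem{STS} J.~D.~Storey, J.~E.~Taylor, and D.~Siegmund. Strong control,
conservative point estimation and simultaneous conservative consistency of false
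discovery rates: a unified approach. \emph{J. R. Stat. Soc. B}, 66:187--205, 2004.

\bibitem{SC} W.~Sun and T.~T.~Cai. Oracle and adaptive compound decision rules for
false discovery rate control. \emph{J. Amer. Statist. Assoc.}, 102:901--912, 2007.

\bibitem{Sz} D.~Szynal. On complete convergence for some classes of dependent random
variables. \emph{Ann. Univ. Mariae Curie-Sk{\l}odowska Sect. A}, 47, 1993.

\bibitem{ADDIS} J.~Tian and A.~Ramdas. ADDIS: an adaptive discarding algorithm for
online FDR control with conservative nulls. In \emph{NeurIPS}, 2019.

\bibitem{XFR} Z.~Xu, L.~Fischer, and A.~Ramdas. Improving online FDR procedures via
online analogs of e-closure and compound e-values. arXiv:2603.24792, 2026.

\bibitem{XR} Z.~Xu and A.~Ramdas. Online multiple testing with e-values. In
\emph{AISTATS}, 2024.

\bibitem{ZRJ} T.~Zrnic, A.~Ramdas, and M.~I.~Jordan. Asynchronous online testing of
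multiple hypotheses. \emph{J. Mach. Learn. Res.}, 22(33):1--39, 2021.

\end{thebibliography}
\end{document}
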